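# ON THE EXISTENCE OF OPTIMAL CONTROLS FOR DARBOUX–GOURSAT SYSTEMS WITH A BOUNDED COST OF SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Idczak, Kibalczyc and Walczak obtained optimal controls for nonconvex Darboux–Goursat problems by adding a cost $\Phi$ that is linear in the number of continuity cells and in the Lipschitz constant of the control. We show that a bounded cost is enough when the data are Lipschitz in the state and its first derivatives and Hölder continuous, with exponent $\sigma$, in the independent variables. The cost $1-(1+\Phi)^{-\gamma}$, $\gamma>0$, gives existence for all such problems with compact control sets if and only if $\gamma<\sigma/2$ and $\gamma\le 1/4$. For merely continuous data, no bounded nondecreasing function of $\Phi$ gives existence for all problems.

## Introduction

Consider the problem of minimizing

$$\int_0^T f^0(t,x,u)\,dt+\Phi(u),\qquad \dot x=f(t,x,u),\quad x(0)=x_0. \tag{0.1}$$

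If $\Phi=0$ and no convexity is assumed, minimizing controls may oscillate faster and faster, and the minimum need not exist. A charge $\Phi$ for changing the control removes this difficulty. Charges for switchings and for speed were studied by Blatt [3] and Noussair [19]. The total variation was used by Matula [18], and later in [5, 14, 17].

Idczak, Kibalczyc and Walczak [9, Theorem 3] carried this approach over to the system

$$z_{xy}=f(x,y,z,z_x,z_y,u),\qquad z(x,0)=z(0,y)=0, \tag{0.2}$$

on $P^2=[0,1]^2$. Their controls have the form $u=(u_0(x,y),u_1(x),u_2(y))$, and their charge is

$$\Phi(u)=\sum_{i=0}^2\big(\alpha_iN_i(u_i)+\beta_iS_i(u_i)\big),\qquad \alpha_i,\beta_i>0. \tag{0.3}$$

Here $N_i$ counts the cells on which $u_i$ is continuous, and $S_i$ is its Lipschitz constant on these cells.

Existence theorems for (0.2) without a charge use linearity of the equation [10, 21] or convexity [16]. Danilova and Matveev [7] showed that even convexity of the velocity sets is insufficient when $f$ is nonlinear in $z_x,z_y$. For a relaxation theorem see [20]. For ordinary equations, convexity has recently been replaced by a condition of Palais–Smale type [6].

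In [5, 9, 14, 17, 18, 19] the charge is coercive, so that bounding it gives compactness. We ask how much of the charge is really needed. We replace $\Phi$ by $a(\Phi)$, where the *tariff* $a$ is nondecreasing and lower semicontinuous, and we put $\delta(t)=a(\infty)-a(t)$. The integrand may also depend on $z_x,z_y$. Under the hypotheses of Section 1, the conditions for every problem of a given class to have an optimal control are as follows.

| Regularity of the data in $(x,y)$ | Sufficient | Necessary |
|---|---|---|
| measurable | $a(\infty)=\infty$ | the same |
| Hölder, $0<\sigma\le\frac12$ | $\limsup t^{\sigma/2}\delta(t)=\infty$ | the same |
| Hölder, $\frac12<\sigma\le1$ | $\limsup t^{1/4}\delta(t)>0$ | $\limsup t^{1/4}(\log t)^8\delta(t)=\infty$ |

In all rows the control sets are compact and $f$ is Lipschitz in $(z,z_x,z_y)$. In the first row the integrand has an integrable lower bound along trajectories. In the other two it is locally Lipschitz in $(z,z_x,z_y)$. The theorem of [9] is the case $a(t)=t$ of the first row, apart from a necessary correction of its lower bound (Remark 1).

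With a bounded tariff, arbitrarily fast oscillation has a finite price. We therefore show that the infimum lies strictly below the level at which compactness is lost, a scheme familiar from Brezis and Nirenberg [4]. This requires an estimate of how well step controls approach the infimum of the uncharged problem. Rates for rounding a given relaxed control are known for other equations (see [13]). Here the usual convexified problem may have no solution, because $z_x$ and $z_y$ oscillate together with the control.

Section 1 contains the hypotheses. The estimate is proved in Section 2, the existence theorems in Section 3 and their converses in Section 4. Section 5 returns to the gas filter considered in [9].

## 1. On Carathéodory solutions and admissible controls

Let $M_0,M_1,M_2$ be nonempty compact subsets of Euclidean spaces, and let $M=M_0\times M_1\times M_2$. A *control* is a measurable map $u=(u_0(x,y),u_1(x),u_2(y))$ with values in $M$. Controls equal a.e. are identified, and they carry the topology of $L^1$.

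A control is *admissible* if each $u_i$ is Lipschitz on every open cell of some finite grid. For $u_1,u_2$ a grid is a partition of $[0,1]$ into intervals, and for $u_0$ it is a product of two such partitions. Let $N_i(u_i)$ be the least possible number of cells. Let $S_i(u_i)$ be the largest of the Lipschitz constants on the cells. It equals the essential supremum of the norm of the derivative, so it does not depend on the grid. We denote the set of admissible controls by $U$. The weights in (0.3) are fixed throughout.

For $w=(z,p,q)\in(R^m)^3$ put $|w|=|z|+|p|+|q|$. For $g\in L^1(P^2,R^m)$ put

$$Wg=(W_0g,W_1g,W_2g)=\Big(\int_0^x\!\!\int_0^y g,\ \int_0^y g(x,\cdot),\ \int_0^x g(\cdot,y)\Big).$$

A Carathéodory solution of (0.2) is a function $z=W_0g$ such that $g=f(\cdot,Wg,u)$ a.e. Lemma 1 shows that $g=g_u$ exists and is unique. We write $w_u=Wg_u=(z,z_x,z_y)$ and

$$J(u)=\int_{P^2}f^0(x,y,w_u,u)\,dx\,dy,\qquad V=\inf\{J(u):u\text{ is a control}\}.$$

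The functions $f$ and $f^0$ are defined on $P^2\times(R^m)^3\times M$. We use two hypotheses.

**(H)** The functions $f,f^0$ are measurable in $(x,y)$ and continuous in $(w,u)$, and $f$ is Lipschitz in $w$ with a constant $L$. There is $\ell\in L^1(P^2)$ such that $|f(x,y,0,u)|\le\ell(x,y)$ for $u\in M$, and $f^0(\cdot,w_u,u)\ge-\ell$ a.e. for every control $u$.

**(H$_\sigma$)**, where $0<\sigma\le1$. The function $F=(f^0,f)$ is continuous, and $f$ is Lipschitz in $w$ with a constant $L$. For every $R$ there is $C_R$ such that, whenever $|w|,|w'|\le R$,

$$|F(x,y,w,u)-F(x',y',w',u)|\le C_R\big(|x-x'|^\sigma+|y-y'|^\sigma+|w-w'|\big). \tag{1.1}$$

The next two lemmas are essentially contained in [9]. The first uses Bielecki's weight [2].

**LEMMA 1.** *Let $f$ be as in* (H). *Then $g_u$ exists, is unique and depends continuously on $u$ in $L^1$. If $\bar w\in L^1(P^2,(R^m)^3)$ and $\tilde g=f(\cdot,\bar w,u)$, then*

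$$\|g_u-\tilde g\|_{L^1}\le C\,\|W\tilde g-\bar w\|_{L^1}, \tag{1.2}$$

*where $C$ depends only on $L$. If $f(\cdot,0,\cdot)$ is bounded, the functions $w_u$ are uniformly bounded. Under* (H), *$J$ is lower semicontinuous.*

PROOF. Equip $L^1$ and $L^\infty$ with the weight $e^{-\kappa(x+y)}$. In both spaces $W$ has norm at most $\kappa^{-2}+2\kappa^{-1}$. For large $\kappa$, the map $T_ug=f(\cdot,Wg,u)$ is therefore a contraction with constant $1/2$. Its fixed point satisfies

$$\|g_u-g\|_{L^1}\le 2e^{2\kappa}\|T_ug-g\|_{L^1}\quad\text{for all }g\in L^1.$$

The choice $g=\tilde g$ gives (1.2). The choice $g=g_{u'}$ and dominated convergence give continuity at $u'$. The same inequality in $L^\infty$, with $g=0$, gives the uniform bound. Lower semicontinuity follows from Fatou's lemma along a.e. convergent subsequences. ∎

In particular, (H$_\sigma$) implies (H).

**LEMMA 2.** *Each set $\{u\in U:\Phi(u)\le t\}$ is compact, and the functionals $N_i,S_i$ are lower semicontinuous on it.*

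PROOF. Take a sequence in this set, with minimal grids. Along a subsequence, the numbers of grid points are constant, the grid points converge and the values of $S_i$ converge. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly in every nondegenerate limit cell, and hence in $L^1$. The limit is admissible, and its $N_i,S_i$ do not exceed the corresponding limits. ∎

**REMARK 1.** The assumptions on $f$ in [9] imply those in (H), as one sees by choosing a measurable maximizer of $|f(x,y,0,\cdot)|$ on $M$. For $f^0$, however, [9] assumes only integrability along admissible processes and a lower bound for $J$. This is not enough for existence.

To see this, let $M_0=[0,1]$, and let $f=4u_0$ on $[0,\frac12]^2$ and $f=0$ elsewhere. On $Q=(\frac12,1]^2$ the trajectory equals a constant $\zeta\in[0,1]$. Let $\phi\ge0$ be continuous and supported in $[\frac14,\frac12]$, with integral $\frac12$. Put $f^0=0$ outside $Q$ and

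$$f^0=4z-4z^{-1}\phi\big((x-\tfrac12)/z\big)\quad\text{on }Q,$$

omitting the second term for $z\le0$. This function is continuous in $z$. We have $J=\zeta-1$ for $\zeta>0$ and $J=0$ for $\zeta=0$. Constant controls minimize $\Phi$ and produce every $\zeta$, so $J+\Phi$ has no minimum.

## 2. On the approximation of the infimum by step controls

Let $\Sigma_n$ be the set of controls which, for some $n'\le n$, are constant on each cell of the uniform $n'\times n'$ grid. Put $V_n=\inf_{\Sigma_n}J$. We assume (H$_\sigma$) throughout this section.

We first normalize the problem. The functions $w_u$ take values in a fixed ball. Composing $F$ with a Lipschitz retraction of $w$ onto this ball changes neither the trajectories nor $J$. We also adjoin a component $z^0$ with $z^0_{xy}=f^0$. The system now has dimension $d=m+1$. Its right-hand side $F$ is continuous, is bounded by a constant $B$ and satisfies (1.1) globally. Moreover, $J(u)=\int g_u^0$.

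To describe the limit of a minimizing sequence, we give each vertical and each horizontal line an additional label. The construction uses Young measures on a space of paths, and its outcome resembles the graph limits of [15].

Let $\Omega=[0,1]^2$, with points $X=(x,\xi)$ or $Y=(y,\eta)$. For a bounded Borel function $g:\Omega\times\Omega\to R^d$, define $Wg(X,Y)$ as the triple

$$W_0g(x,y)=\int_{x'<x}\int_{y'<y}g(X',Y')\,dY'dX',$$

$$W_1g(X,y)=\int_{y'<y}g(X,Y')\,dY',\qquad W_2g(x,Y)=\int_{x'<x}g(X',Y)\,dX'.$$

**LEMMA 3.** *There are Borel maps $g:\Omega\times\Omega\to R^d$, $v_1:\Omega\to M_1$ and $v_2:\Omega\to M_2$ such that $|g|\le B$, $\int g^0=V$ and*

$$g(X,Y)\in\operatorname{co}F\big(x,y,Wg(X,Y),M_0,v_1(X),v_2(Y)\big)\quad\text{a.e.} \tag{2.1}$$

PROOF. Let $J(u^n)\to V$. Choose Borel representatives of $u^n$ and of $g_n=g_{u^n}$, with $|g_n|\le B$. The functions $z_n=W_0g_n$ are equi-Lipschitz, so we may assume that $z_n\to z$ uniformly.

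Let $\Gamma\subset C([0,1],R^d)$ be the compact set of $B$-Lipschitz paths starting at $0$. Put $E_i=[0,1]\times M_i\times\Gamma$, and write $e=(x,c,p)\in E_1$ and $e'=(y,c',q)\in E_2$. Consider the Borel maps

$$x\mapsto\big(x,u_1^n(x),W_1g_n(x,\cdot)\big),\qquad y\mapsto\big(y,u_2^n(y),W_2g_n(\cdot,y)\big).$$

Let $\mu_n,\nu_n$ be the images of Lebesgue measure under these maps. Let $\lambda_n$ be the image of the vector measure $g_n\,dx\,dy$ under their product. Along a subsequence, these measures converge weakly to $\mu,\nu,\lambda$. Since $|\lambda_n|\le B\,\mu_n\otimes\nu_n$, we have $\lambda=G\,\mu\otimes\nu$ for a Borel function $G$ with $|G|\le B$. The first marginals of $\mu$ and $\nu$ are Lebesgue measure.

For $\zeta\in R^d$ put

$$H_\zeta(e,e')=\max_{u_0\in M_0}\zeta\cdot F\big(x,y,z(x,y),p(y),q(x),u_0,c,c'\big).$$

Define $H_\zeta^n$ in the same way with $z_n$ in place of $z$. These functions are continuous, and $H^n_\zeta\to H_\zeta$ uniformly. The state equation gives $\zeta\cdot\lambda_n\le H_\zeta^n\,\mu_n\otimes\nu_n$. Hence $\zeta\cdot G\le H_\zeta$ a.e. Using all rational $\zeta$, we obtain

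$$G(e,e')\in\operatorname{co}F\big(x,y,z(x,y),p(y),q(x),M_0,c,c'\big)\quad\mu\otimes\nu\text{-a.e.} \tag{2.2}$$

For $\varphi\in C(E_1)$ and $\bar y\in[0,1]$ we have

$$\int\varphi(e)\,p(\bar y)\,d\mu_n=\int\varphi(e)\,1_{\{y<\bar y\}}\,d\lambda_n .$$

A strip $|y-\bar y|<\varepsilon$ has measure at most $2B\varepsilon$ for $|\lambda|$ and for all $|\lambda_n|$. We may therefore pass to the limit. It follows that, for $\mu$-a.e. $e$,

$$p(\bar y)=\int G(e,e')\,1_{\{y<\bar y\}}\,d\nu(e').$$

This holds first for all rational $\bar y$, and then for all $\bar y$ by continuity. The same argument gives the symmetric formula for $q$, and also $z(\bar x,\bar y)=\lambda\{x<\bar x,\ y<\bar y\}$.

Disintegrate $\mu$ with respect to $x$, and represent the conditional measures as images of Lebesgue measure [11, Theorem 6.3 and Lemma 3.22]. This gives a Borel map $\theta(X)=(x,v_1(X),p_X)$ carrying Lebesgue measure on $\Omega$ to $\mu$. Let $\theta'(Y)=(y,v_2(Y),q_Y)$ do the same for $\nu$, and put $g(X,Y)=G(\theta(X),\theta'(Y))$. The formulae just proved say that

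$$Wg(X,Y)=\big(z(x,y),p_X(y),q_Y(x)\big)\quad\text{a.e.}$$

Thus (2.2) becomes (2.1), and $\int g^0=z^0(1,1)=V$. ∎

The convex hull in (2.1) must be removed along rows and columns simultaneously. For this we use the method of Beck and Fiala [1].

**LEMMA 4.** *Let the sets $A_{ij}\subset R^d$, $1\le i,j\le n$, lie in the ball of radius $B$ about $0$, and let $g_{ij}\in\operatorname{co}A_{ij}$. Put $\Lambda=1+\lfloor\log_2n\rfloor$. There are $\hat g_{ij}\in A_{ij}$ such that the sum of $\hat g_{ij}-g_{ij}$ over any initial segment of a row or column has norm at most $4Bd\Lambda^2$.*

PROOF. A *block* is a segment of a row or column whose running index fills a dyadic interval $\{s2^r+1,\dots,(s+1)2^r\}\subset\{1,\dots,n\}$. Each entry lies in at most $2\Lambda$ blocks. Each initial segment is a disjoint union of at most $\Lambda$ blocks.

Write each $g_{ij}$ as a finite convex combination of points of $A_{ij}$. We shall modify the weights. Call an entry *undecided* if at least two of its weights are positive. Call a block *active* if it contains more than $2d\Lambda$ undecided entries. If there are $N>0$ undecided entries, counting incidences shows that fewer than $N/d$ blocks are active.

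In each undecided entry select two positive weights, and transfer an amount $t_{ij}$ from one to the other. Preserving the sums over all active blocks imposes fewer than $N$ homogeneous linear equations on these $N$ amounts. Move along a nonzero solution until a weight vanishes. Zero weights stay zero, so after finitely many such steps every entry is decided.

The sum over a block does not change while the block is active. Afterwards at most $2d\Lambda$ of its entries change, each by at most $2B$ in total. The error on a block is thus at most $4Bd\Lambda$. ∎

**THEOREM 1.** *Assume* (H$_\sigma$). *Then $V_n-V=O(n^{-\sigma})$ if $\sigma\le\frac12$, and $V_n-V=o(n^{-1/2})$ if $\sigma>\frac12$.*

PROOF. Take $g,v_1,v_2$ from Lemma 3. We apply stratified sampling (cf. [8]) and then round. Constants $C$ below depend only on the data.

Let $n=hk$ with positive integers $h,k$, and let $P_i=(\frac{i-1}n,\frac in)$. Divide $\Omega$ into $n$ rectangles $\Omega_i$ with sides $1/h$ in the first variable and $1/k$ in the second. Number them so that the first side of $\Omega_i$ contains $P_i$. Let $g^*$ equal the mean of $g$ on each $\Omega_i\times\Omega_j$, and put $\varepsilon_{hk}=\|g-g^*\|_{L^2}$. Then $\varepsilon_{hk}\le B$, and $\varepsilon_{hk}\to0$ as $h,k\to\infty$.

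Choose independent, uniformly distributed points $X_i=(x_i,\xi_i)\in\Omega_i$ and $Y_j=(y_j,\eta_j)\in\Omega_j$. Put

$$g_{ij}=g(X_i,Y_j),\qquad w_{ij}=Wg(X_i,Y_j).$$

Let $\bar g,\bar w$ be the step functions on $P^2$ with these values on $P_i\times P_j$. We claim that

$$\mathbb E\Big(\|W\bar g-\bar w\|_{L^1}+\Big|\int\bar g-\int g\Big|\Big)\le C\big(h^{-1}+\varepsilon_{hk}n^{-1/2}\big). \tag{2.3}$$

Let $\bar x,\bar y\in[0,1]$ be multiples of $1/h$, and put

$$R_i=\frac1n\sum_{j\le n\bar y}g_{ij}-W_1g(X_i,\bar y).$$

The rectangles $\Omega_j$ with $j\le n\bar y$ tile $\{y<\bar y\}$. Hence, conditionally on $X_i$, the vector $R_i$ is a sum of independent centred terms. Since $g^*(X_i,\cdot)$ is constant on each $\Omega_j$,

$$\mathbb E\big(|R_i|^2\mid X_i\big)\le\frac1n\int_\Omega|g-g^*|^2(X_i,Y)\,dY,\qquad\text{so}\qquad\frac1n\sum_i\mathbb E|R_i|^2\le\frac{\varepsilon_{hk}^2}{n}. \tag{2.4}$$

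The symmetric estimate holds for $W_2$. For $W_0$ we write

$$(W_0\bar g-W_0g)(\bar x,\bar y)=\frac1n\sum_{i\le n\bar x}R_i+\Big[\frac1n\sum_{i\le n\bar x}W_1g(X_i,\bar y)-W_0g(\bar x,\bar y)\Big].$$

The bracket is again a sum of independent centred terms. Since $W_1g^*(\cdot,\bar y)$ is constant on each $\Omega_i$, its second moment is at most

$$\frac1n\int_\Omega|W_1(g-g^*)(X,\bar y)|^2\,dX\le\frac{\varepsilon_{hk}^2}n.$$

Consequently

$$\mathbb E\,|(W_0\bar g-W_0g)(\bar x,\bar y)|\le2\varepsilon_{hk}n^{-1/2}. \tag{2.5}$$

For $(x,y)\in P_i\times P_j$, round $x,y$ down to multiples $\bar x,\bar y$ of $1/h$. Both $y$ and $y_j$ lie within $1/h$ of $\bar y$, so

$$|W_1\bar g(x,y)-W_1g(X_i,y_j)|\le|R_i|+2B/h.$$

The components $W_2$ and $W_0$ are treated in the same way. Integrating and using (2.4) and (2.5) bounds the first term of (2.3). The second term is (2.5) at $(1,1)$. This proves the claim.

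Almost surely, (2.1) holds at all pairs $(X_i,Y_j)$. Fix such an outcome for which the random variable in (2.3) does not exceed its mean. Apply Lemma 4 to

$$A_{ij}=F\big(x_i,y_j,w_{ij},M_0,v_1(X_i),v_2(Y_j)\big),$$

and let $u_{ij}\in M_0$ produce $\hat g_{ij}$. Define

$$u=\big(u_{ij},v_1(X_i),v_2(Y_j)\big)\quad\text{on }P_i\times P_j.$$

Then $u\in\Sigma_n$.

Let $\hat g$ be the step function with values $\hat g_{ij}$, and let $\tilde g=F(\cdot,\bar w,u)$. Lemma 4 and (1.1) give

$$|W\hat g-W\bar g|\le C\Lambda^2/n,\qquad|\tilde g-\hat g|\le Ch^{-\sigma}.$$

Together with (2.3), these bound both $\|W\tilde g-\bar w\|_{L^1}$ and $|\int\tilde g-\int g|$. Since $J(u)-V=\int g_u^0-\int g^0$, inequality (1.2) yields

$$V_n-V\le C\big(h^{-\sigma}+\varepsilon_{hk}n^{-1/2}+\Lambda^2/n\big). \tag{2.6}$$

If $\sigma\le\frac12$, take $h=n$ and $k=1$. If $\sigma>\frac12$, fix an integer $r$ with $r\sigma>(r+1)/2$ and take $h=k^r$. Then (2.6) is $o(n^{-1/2})$ along $n=k^{r+1}$. The sequence $V_n$ is nonincreasing and $(k+1)^{r+1}/k^{r+1}\to1$, so the estimate holds for all $n$. ∎

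## 3. On the existence of optimal solutions

We first treat a general charge, which has to give compactness only below some level $c_*$.

**THEOREM 2.** *Let $\mathcal U$ be a set of controls containing every $\Sigma_n$, let $\Psi:\mathcal U\to[0,\infty)$, and let $0<c_*\le\infty$. Suppose that $\{\Psi\le c\}$ is compact for each $c<c_*$. If $c_*<\infty$, put $\delta_n=c_*-\sup_{\Sigma_n}\Psi$. Then $J+\Psi$ attains its minimum on $\mathcal U$ in each of the following cases:*

(i) (H) *holds and $c_*=\infty$;*

(ii) (H$_\sigma$) *holds with $\sigma\le\frac12$, $c_*<\infty$ and $\limsup n^\sigma\delta_n=\infty$;*

(iii) (H$_\sigma$) *holds with $\sigma>\frac12$, $c_*<\infty$ and $\limsup n^{1/2}\delta_n>0$.*

PROOF. We may assume that $J$ is not identically $+\infty$ on $\mathcal U$. Then $V$ is finite. We claim that some $\bar u\in\mathcal U$ satisfies

$$c:=J(\bar u)+\Psi(\bar u)-V<c_*. \tag{3.1}$$

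In case (i), any control of finite cost will do. In the other cases, Theorem 1 gives an $n$ with $V_n-V<\delta_n$, and we take $\bar u\in\Sigma_n$ with $J(\bar u)<V+\delta_n$.

Since $J\ge V$, the compact set $\{\Psi\le c\}$ contains $\bar u$, and every control outside it costs more than $\bar u$. On this set $\Psi$ is lower semicontinuous, because its sublevel sets are compact. By Lemma 1, so is $J$. Hence the minimum is attained. ∎

A *tariff* is a nondecreasing lower semicontinuous function $a:[0,\infty)\to[0,\infty)$. Put $a(\infty)=\sup a$ and $\delta(t)=a(\infty)-a(t)\in[0,\infty]$. We consider the problem

$$I_a(u)=\int_{P^2}f^0(x,y,z,z_x,z_y,u)\,dx\,dy+a\big(\Phi(u)\big)\to\min,\qquad u\in U, \tag{3.2}$$

subject to (0.2). Our main result is the following.

**THEOREM 3.** *Problem* (3.2) *has an optimal solution in each of the following cases:*

(i) (H) *holds and $a$ is unbounded;*

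(ii) (H$_\sigma$) *holds with $\sigma\le\frac12$, and $\limsup_{t\to\infty}t^{\sigma/2}\delta(t)=\infty$;*

(iii) (H$_\sigma$) *holds with $\sigma>\frac12$, and $\limsup_{t\to\infty}t^{1/4}\delta(t)>0$.*

PROOF. Apply Theorem 2 with $\Psi=a(\Phi)$ and $c_*=a(\infty)$. For $c<c_*$, the set $\{a\le c\}$ is empty or has the form $[0,t]$. Thus $\{\Psi\le c\}$ is compact by Lemma 2. This settles all unbounded tariffs.

Let $a$ be bounded, and put $\alpha=\alpha_0+\alpha_1+\alpha_2$. On $\Sigma_n$ we have $\Phi\le\alpha n^2$. For $t\ge\alpha$ and $n=\lfloor(t/\alpha)^{1/2}\rfloor$ it follows that $\delta_n\ge\delta(t)$. The conditions on $\delta$ therefore imply those on $\delta_n$. ∎

**REMARK 2.** The same proof applies to the charge $a(\sum\alpha_iN_i)+\sum\beta_iS_i$, in which only the price of the switchings is changed.

Theorem 2 also allows curved switching lines. Let $\mathcal U$ consist of the controls of bounded variation on the open square, and let $\Psi=a(\mathrm{TV}(u))$. The sets $\{\mathrm{TV}\le t\}$ are compact, and $\mathrm{TV}\le Cn$ on $\Sigma_n$. Under (H$_\sigma$) with $\sigma>\frac12$, an optimal control therefore exists whenever $\limsup t^{1/2}\delta(t)>0$.

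**REMARK 3.** Theorem 1 also gives quantitative information for the linear charge of [9]. Assume (H$_\sigma$) with $\sigma>\frac12$, and let $u_\varepsilon$ minimize $J+\varepsilon\Phi$. Then, as $\varepsilon\to0$,

$$J(u_\varepsilon)-V=o(\varepsilon^{1/5}),\qquad\Phi(u_\varepsilon)=o(\varepsilon^{-4/5}).$$

Indeed, $J(u_\varepsilon)-V+\varepsilon\Phi(u_\varepsilon)\le V_n-V+\varepsilon\alpha n^2$. Take $n=\lfloor c\,\varepsilon^{-2/5}\rfloor$ with $c>0$ arbitrarily small.

## 4. On the necessity of the conditions on the tariff

We now construct problems in which a small value of $J$ forces a large number of cells. For Lipschitz data the idea is as follows. If a group of horizontal lines carries almost equidistributed labels, it can test whether a group of vertical lines carries almost equidistributed labels from a larger alphabet. The latter group then tests a further group, and so on.

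For a probability vector $\mu$ on a finite set, let $\operatorname{dev}\mu$ be its $\ell^1$ distance from the uniform vector. The test is a random matrix of the kind used by Kashin [12].

**LEMMA 5.** *For each integer $\rho\ge2$ there is an integer $D$ with the following property. Let $A,A'$ be nonempty finite sets with $|A|=\rho|A'|$. Then there is $K:A\times A'\to[-2,2]^D$ such that $\sum_iK(i,j)=0$ for all $j$, and*

$$\operatorname{dev}\mu\le16\,|A|^{1/2}\sum_j\nu(j)\,|K(\mu,j)| \tag{4.1}$$

*for all probability vectors $\mu$ on $A$ and $\nu$ on $A'$ with $\operatorname{dev}\nu\le\frac14$. Here $K(\mu,j)=\sum_i\mu(i)K(i,j)$.*

PROOF. Let $n=|A'|$ and $D\ge\rho$. Choose independent uniform vectors $\epsilon(i,j)\in\{-1,1\}^D$. Define $T:R^A\to(R^D)^{A'}$ by $Tv(j)=\sum_iv(i)\epsilon(i,j)$.

The two unit spheres have $\frac14$-nets of at most $9^{Dn}$ points each, and $\|T\|\le2\max\langle Tv,v'\rangle$ over these nets. By Hoeffding's inequality,

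$$\mathbb P\big(\|T\|>8\sqrt{Dn}\big)\le(81e^{-8})^{Dn}<\tfrac12.$$

For a fixed unit vector $v$, each coordinate of $Tv(j)$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, its modulus is at least $\frac12$ with probability at least $\frac3{16}$. Hence the probability that $|Tv(j)|<\frac12$ for at least $n/4$ indices $j$ is at most $2^n(13/16)^{Dn/4}$.

Take a $(64\sqrt D)^{-1}$-net of the unit sphere of $R^A$ with at most $(192\sqrt D)^{\rho n}$ points. Choose $D$ so large that

$$2(192\sqrt D)^\rho(13/16)^{D/4}<\tfrac12.$$

Then there is an outcome for which $\|T\|\le8\sqrt{Dn}$ and every net point $v'$ satisfies $|Tv'(j)|\ge\frac12$ for at least $3n/4$ indices.

If $v'$ is a net point nearest to a unit vector $v$, then $|T(v-v')|^2\le n/64$. Thus $|T(v-v')(j)|>\frac14$ for at most $n/4$ indices. By homogeneity, every $v\in R^A$ satisfies $|Tv(j)|\ge|v|/4$ on a set of at least $n/2$ indices. Such a set has $\nu$-measure at least $\frac14$.

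Obtain $K$ from $\epsilon$ by subtracting its mean over $i$. Then $K(\mu,j)=Tv(j)$, where $v$ is $\mu$ minus the uniform vector. Since $\operatorname{dev}\mu\le|A|^{1/2}|v|$, inequality (4.1) follows. ∎

We next chain these tests together. Fix $\rho$ and sets $A_k$ with $|A_k|=\rho^k$, $k\ge0$. Let $K_k$ be given by Lemma 5 on $A_{k+1}\times A_k$.

Let $E$ be a compact metric space. Suppose that $\pi_k$ maps $E$ continuously into the probability vectors on $A_k$, and that:

- every point mass on $A_k$ is a value of $\pi_k$;
- $A_k$ is coloured with at most $\rho$ colours, and the support of each $\pi_k(s)$ contains at most one point of each colour.

For $s,s'\in E$, let $\mathcal K_k(s,s')\in(R^D)^\rho$ have one block for each colour. That block is the sum of

$$\pi_k(s')(j)\,K_k\big(\pi_{k+1}(s),j\big)$$

over the points $j$ of that colour. We write $\|\cdot\|$ for the sum of the Euclidean norms of the blocks.

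Take disjoint open intervals $Q_k\subset(\frac14,\frac12)$ of decreasing lengths. Let $\chi_k$ be the distance to the complement of $Q_k$, and put $e_k=\int\chi_k=|Q_k|^2/4$. For measurable $s_1,s_2:[0,1]\to E$, consider the following system with zero boundary values:

$$\begin{aligned}
z^1_{xy}&=\sum_k\chi_{k+1}(x)\chi_k(y)\,\mathcal K_k\big(s_1(x),s_2(y)\big),\\
z^2_{xy}&=\sum_k\chi_k(x)\chi_{k+1}(y)\,\mathcal K_k\big(s_2(y),s_1(x)\big),\\
z^3_{xy}&=\|z^1_y\|+\|z^2_x\|.
\end{aligned} \tag{4.2}$$

In each series the terms are nonzero on disjoint rectangles, tend uniformly to zero and are uniformly Lipschitz in $(x,y)$ for fixed $s_1,s_2\in E$. The sums are therefore continuous in $(x,y,s_1,s_2)$ and uniformly Lipschitz in $(x,y)$. Put

$$\mu_k=e_k^{-1}\int\chi_k\,\pi_k(s_1),\qquad\nu_k=e_k^{-1}\int\chi_k\,\pi_k(s_2),\qquad\tau_k=2^{-10}e_k^2\rho^{-k/2}.$$

**LEMMA 6.** *The nonnegative number $\int_{P^2}z^3$ can be made arbitrarily small by step functions $s_1,s_2$. If $\int_{P^2}z^3\le\tau_k$, then $\operatorname{dev}\mu_k\le\frac14$ and $\operatorname{dev}\nu_k\le\frac14$.*

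PROOF. The derivative $z^1_y$ vanishes when $y$ lies in none of the $Q_k$. For $y\in Q_k$,

$$z^1_y(x,y)=\chi_k(y)\int_0^x\chi_{k+1}(x')\,\mathcal K_k\big(s_1(x'),s_2(y)\big)\,dx'. \tag{4.3}$$

Fix $k_0$. On each $Q_k$ with $k\le k_0$, let $s_1=s_2$ run periodically, with equal times, through $\rho^k$ points at which $\pi_k$ gives the different point masses. Let them be constant elsewhere. For $k<k_0$, the last factor in (4.3) has mean zero over a period in $Q_{k+1}$. So (4.3) tends uniformly to zero with the period. For $k\ge k_0$ it is $O(e_{k_0})$. The same holds for $z^2_x$, which proves the first assertion.

For $x\ge\frac12$ and $y\in Q_i$, formula (4.3) and the colouring give

$$\|z^1_y(x,y)\|=\chi_i(y)\,e_{i+1}\sum_j\pi_i(s_2(y))(j)\,|K_i(\mu_{i+1},j)|.$$

We have $\int z^3=\int(1-x)(1-y)z^3_{xy}$. Restrict the term containing $z^1_y$ to $x\ge\frac12\ge y$, and the other term symmetrically. This gives

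$$\int_{P^2}z^3\ge\frac1{16}\sum_ie_ie_{i+1}\sum_{j\in A_i}\Big(\nu_i(j)|K_i(\mu_{i+1},j)|+\mu_i(j)|K_i(\nu_{i+1},j)|\Big).$$

If the left side is at most $\tau_k$, then for each $i<k$ the inner sum is at most $2^{-6}\rho^{-(i+1)/2}$. Since $A_0$ is a single point, $\operatorname{dev}\mu_0=\operatorname{dev}\nu_0=0$. By (4.1) and induction, $\operatorname{dev}\mu_i$ and $\operatorname{dev}\nu_i$ are at most $\frac14$ for all $i\le k$. ∎

**THEOREM 4.** *For each function $\phi$ listed below there are a problem and a constant $c>0$ such that*

$$\inf_UJ=0,\qquad J(u)\ge c\,\phi\big(N_0(u_0)\big)\quad\text{for all }u\in U. \tag{4.4}$$

(a) *$\phi(N)=\omega\big(1/(4\sqrt N)\big)$, where $\omega$ is continuous and strictly increasing on $[0,\infty)$ and $\omega(0)=0$. The data are continuous and satisfy* (H). *They satisfy* (H$_\sigma$) *if $\omega(t)=t^\sigma$.*

(b) *$\phi(N)=N^{-1/4}(\log2N)^{-8}$. The data satisfy* (H$_1$).

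(c) *$\phi(N)=N^{-\gamma}$, for any given $\gamma>\frac14$. The data satisfy* (H$_1$), *$M_0=\{0,1\}$, and $M_1,M_2$ are single points. The dimension $m$ depends on $\gamma$.*

*In all three cases $f^0$ is independent of $z_x,z_y$, as in* [9].

PROOF. Let $\mathcal C$ be the middle-thirds Cantor set. All control sets below are totally disconnected, so admissible controls are constant on their cells. We write $N_0=n_1n_2$, where a minimal grid for $u_0$ has $n_1$ columns and $n_2$ rows.

(a) Take $f=0$, $M_0=\mathcal C^4$, single points for $M_1,M_2$, and

$$f^0=\omega\big(|u_0^1+u_0^2-x|\big)+\omega\big(|u_0^3+u_0^4-y|\big).$$

Since $\mathcal C+\mathcal C=[0,2]$, the infimum is $0$. For almost every $y$, the function $u_0^1+u_0^2$ takes at most $n_1$ values. It therefore differs from $x$ by at least $1/(4n_1)$ on a set of measure at least $\frac12$. The second term is symmetric, and $\min(n_1,n_2)\le\sqrt{N_0}$. This gives (4.4) with $c=\frac12$.

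(b) Take $\rho=2$, $E=\mathcal C$, $A_k=\{0,2\}^k$ and $|Q_k|=\frac14(k+2)^{-2}$. Let $\pi_k(s)$ be the point mass at the first $k$ ternary digits of $s$. One colour suffices. Put $M_1=M_2=\mathcal C$ and $M_0=\mathcal C^2$. Use system (4.2) with $s_1=u_1$, $s_2=u_2$, and the integrand

$$f^0=|z^3|+\sum_k\chi_k(x)\chi_k(y)\,b_k(u).$$

Here $b_k(u)=0$ if $\pi_k(u_0^1)=\pi_k(u_1)$ and $\pi_k(u_0^2)=\pi_k(u_2)$, and $b_k(u)=1$ otherwise. Each $b_k$ is continuous on $M$, so (H$_1$) holds. Lemma 6, with $u_0=(u_1,u_2)$, shows that the infimum is $0$.

Suppose that $J(u)\le\tau_k$. By Lemma 6, $\operatorname{dev}(\mu_k\otimes\nu_k)\le\frac12$. With respect to the probability density $e_k^{-2}\chi_k(x)\chi_k(y)$, the event $b_k(u)=1$ has probability at most $2^{-10}$. Since $u_0$ takes at most $N_0$ values, some subset of $A_k\times A_k$ with at most $N_0$ points has $\mu_k\otimes\nu_k$-measure at least $\frac34$. Its uniform measure is then at least $\frac14$, so $N_0\ge4^{k-1}$.

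For an arbitrary $u\in U$, take the least $k$ with $4^{k-1}>N_0$. Then

$$J(u)>\tau_k=2^{-22}(k+2)^{-8}2^{-k/2}.$$

Since $4^{k-2}\le N_0$, this gives (4.4).

(c) Choose an integer $r\ge1$ with $\frac14+\frac2r\le\gamma$. Take $\rho=2^r$, $E=[0,1]^r$, $A_k=(\mathbb Z/2^k\mathbb Z)^r$ and $|Q_k|=2^{-k-3}$. For $s\in R^r$ put

$$\pi_k(s)(j)=\sum_{j'\in\mathbb Z^r,\ j'\equiv j\ (\mathrm{mod}\ 2^k)}\ \prod_{i=1}^r\big(1-|2^ks^i-j'_i|\big)_+.$$

These are the weights of periodic multilinear interpolation. For $k\ge1$, colour $A_k$ by residues modulo $2$. Both requirements on $\pi_k$ are then met.

Let $\vartheta:[0,1]\to R^r$ be Lipschitz, with nonnegative components of integral $1$ supported in disjoint subintervals of $(0,\frac14)$. Adjoin to (4.2) the equations

$$z^4_{xy}=\vartheta(y)u_0,\qquad z^5_{xy}=\vartheta(x)u_0.$$

Replace $s_1,s_2$ in (4.2) by $z^4_x,z^5_y$, and take $f^0=|z^3|$. The function $\mathcal K_k$ has Lipschitz constant $O(2^k)$, while $\chi_k\le2^{-k}$. Hence (H$_1$) holds.

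The series in (4.2) vanish outside $(\frac14,\frac12)^2$. On this square,

$$z^4_x=s_1(x):=\int_0^1\vartheta(y')u_0(x,y')\,dy',\qquad z^5_y=s_2(y):=\int_0^1\vartheta(x')u_0(x',y)\,dx'.$$

On $(\frac14,\frac12)$ these two functions are determined by the values of $u_0$ on two disjoint rectangles. An admissible $u_0$ with values $0,1$ can make them any prescribed step functions with values in $E$. By Lemma 6, the infimum is $0$.

For $u\in U$, the functions $s_1,s_2$ take at most $n_1,n_2$ values. The supports of $\mu_k,\nu_k$ therefore have at most $\rho n_1,\rho n_2$ points. If $J(u)\le\tau_k$, Lemma 6 shows that both supports have at least $\frac34\rho^k$ points, so $N_0\ge\frac12\rho^{2k-2}$. Now $\tau_k$ is a constant multiple of $2^{-k(4+r/2)}$. Taking the least $k$ with $\frac12\rho^{2k-2}>N_0$, we obtain $J(u)\ge cN_0^{-1/4-2/r}$. ∎

We say that a tariff *guarantees existence* under a hypothesis if (3.2) has a solution for all dimensions, compact control sets and data satisfying that hypothesis.

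**THEOREM 5.** *Let $a$ be a tariff.*

(i) *It guarantees existence under* (H) *if and only if it is unbounded.*

(ii) *For $\sigma\le\frac12$, it guarantees existence under* (H$_\sigma$) *if and only if $\limsup t^{\sigma/2}\delta(t)=\infty$.*

(iii) *For $\sigma>\frac12$, it guarantees existence under* (H$_\sigma$) *if $\limsup t^{1/4}\delta(t)>0$, and only if $\limsup t^{1/4}(\log t)^8\delta(t)=\infty$.*

*In particular, $a(t)=1-(1+t)^{-\gamma}$ with $\gamma>0$ guarantees existence under* (H$_\sigma$) *if and only if $\gamma<\sigma/2$ and $\gamma\le\frac14$.*

PROOF. Sufficiency is Theorem 3. Suppose that the stated necessary condition fails. Then $a$ is bounded, and

$$\delta(\alpha_0N)\le C\phi(N)\quad\text{for all }N\ge1,$$

with a constant $C>0$ and a function $\phi$ from Theorem 4. In (i) we use case (a), with a piecewise linear $\omega$ satisfying $\omega(1/(4\sqrt N))=\delta(\alpha_0N)+1/N$. In (ii) we use case (a) with $\omega(t)=t^\sigma$. In (iii) we use case (b), noting that (H$_1$) implies (H$_\sigma$).

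Multiply the integrand of the corresponding problem by $2C/c$. Since $\Phi\ge\alpha_0N_0$, every $u\in U$ then satisfies

$$I_a(u)\ge2C\phi(N_0)+a(\infty)-\delta(\alpha_0N_0)>a(\infty).$$

On the other hand, $\inf_UI_a\le\inf_UJ+a(\infty)=a(\infty)$. Thus the infimum is not attained. ∎

**REMARK 4.** By Theorem 4(c) and the same argument, the exponent $\frac14$ cannot be increased even for a single bang-bang control and Lipschitz data. For general tariffs, we do not know how far the logarithmic gap in Theorem 5(iii) can be closed.

## 5. Application to a gas absorption process

In [9, Section 4], the absorption of a gas in a filter is reduced to an equation of the form

$$z_{xy}+c_1z_x+\frac{c_2}{v(y)}\,z_y=c_3e^{-c_4x},\qquad z(x,0)=z(0,y)=0. \tag{5.1}$$

Here $x$ is the distance from the inlet, $y$ is time, and the control $v(y)$ is the flow speed. The initial speed, which enters the constants $c_3,c_4$, is regarded as prescribed. Let $v$ range over a compact subset of $(0,\infty)$, which may be a finite set of pump settings.

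Let $f^0$ be continuous and, uniformly in $v$, locally Lipschitz in $(x,y,z,z_x,z_y)$. In particular, it may depend on the absorption rate $z_y$. Then (H$_1$) holds with $u_2=v$ and with single points for $M_0,M_1$.

Take $\Psi(v)=a\big(\alpha_2N_2(v)+\beta_2S_2(v)\big)$. On $\Sigma_n$ we have $\Psi\le a(\alpha_2n)$. Lemma 2 and Theorem 2 therefore give an optimal piecewise Lipschitz speed whenever $\limsup t^{1/2}\delta(t)>0$. For example, for every $\varepsilon>0$ the functional

$$\int_{P^2}f^0(x,y,z,z_x,z_y,v)\,dx\,dy+\varepsilon\Big(1-\big(1+\alpha_2N_2(v)+\beta_2S_2(v)\big)^{-1/2}\Big)$$

attains its minimum, although the total charge for changing the speed never exceeds $\varepsilon$. We do not claim that the exponent $\frac12$ is best possible for this particular equation.
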